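# The Worst-Case Convergence Rate of Band-limited Maximum Likelihood Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The band-limited maximum likelihood (BLML) estimator of Agarwal, Chen and Sarma maximizes the likelihood over probability density functions (pdfs) $f=g^2$ with $g$ real and band-limited. Simulations have suggested that its mean integrated squared error (MISE) decays as $1/n$. In this paper, the worst-case MISE of the exact estimator on the line is shown to be $(\log n)^{-1+o(1)}$. The upper bound, $C/\log n$, holds uniformly over the model, with no positivity or tail assumption. The lower bound matches it up to a power of $\log\log n$, and holds for strictly positive pdfs in the correctly specified model. Further, for a generic fixed pdf of this kind, the error is logarithmically large along a sequence of sample sizes. The sinc kernel estimator has MISE $O(1/n)$ on the same class.

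**Keywords:** density estimation | maximum likelihood | band-limited | lower bound | sign retrieval

## Significance Statement

Band-limited pdfs form an infinite-dimensional model in which the likelihood has a maximizer without any penalty, and in which the parametric rate is attainable. This study shows that the maximizer is uniformly consistent, but that consistency cannot be improved to any polynomial rate. Sampling noise far in the tails can make it profitable to reverse the sign of half of the square root. This reversal distorts the estimate where the pdf is largest.

---

When the Fourier transform of a pdf has bounded support, the sinc kernel estimator is unbiased and has MISE $O(1/n)$, which is the minimax order [4, 5]. However, that estimate takes negative values. Agarwal, Chen and Sarma [1, 2] proposed maximizing the likelihood over squares of band-limited functions instead. They gave a consistency argument for strictly positive pdfs, observed a rate near $1/n$ with approximate algorithms, and left the rate of the BLML estimator open. Recent experiments show the same slope in up to eight dimensions, and there too the rate is a conjecture [3].

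Maximum likelihood is known to lose a power of $n$ on some rough classes, such as Hölder classes of order below $1/2$ [6]. The loss found here is from $1/n$ to nearly $1/\log n$. It occurs in a class of entire functions, and it comes from the choice of signs.

In phase retrieval, the stability of signs is governed by how well a function is connected [7–9]. That viewpoint guides both proofs below. A pdf can be well connected across about $\log n$ scales only if some scale carries mass $O(1/\log n)$. The upper bound cuts the problem at such a scale, and the example spreads its tails evenly over all scales.

## The BLML Estimator

Rescaling $x$ reduces any cut-off frequency $f_c$ to $f_c=1$, and divides the MISE by $f_c$. Let $PW$ be the space of real functions in $L^2(\mathbb R)$ with spectrum in $[-\pi,\pi]$. Let $\mathbb V$ be its unit sphere, and $\mathbb V_+$ the set of strictly positive elements of $\mathbb V$. Given independent samples $x_1,\dots,x_n$ from $f=g^2$, $g\in\mathbb V$, the BLML estimator is

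$$\hat f=\hat g^2,\qquad \hat g\in\arg\max_{h\in\mathbb V}\prod_{i=1}^n h(x_i)^2 .$$

This is the estimator of [1, Theorem 1], namely the best of the $2^n$ solutions of the likelihood equations. All statements below hold for every maximizer. Write $\mathrm{ISE}=\int(\hat f-f)^2$.

## Results

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge2$,*
$$\sup_{g\in\mathbb V}\ \mathbb E\,\mathrm{ISE}\le \frac{C}{\log n}.$$

**Theorem 2.** *There is an absolute constant $K$ with the following property. For every $g_*\in\mathbb V_+$ there are $g_n\in\mathbb V_+$, converging to $g_*$ in $L^2$, such that for $n$ samples from $g_n^2$,*
$$\Pr\left(\mathrm{ISE}>\frac1{\log n\,(\log\log n)^K}\right)\to1. \tag{1}$$

**Theorem 3.** *There is a dense $G_\delta$ subset of $\mathbb V_+$ such that, for each fixed $g$ in it and samples from $g^2$, (1) holds along a sequence of sample sizes. In particular, $\limsup_n n^{\varepsilon}\,\mathbb E\,\mathrm{ISE}=\infty$ for every $\varepsilon>0$.*

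*Proofs:* These are given in the supporting information (SI).

Theorems 1 and 2 show that the worst-case MISE is $(\log n)^{-1+o(1)}$, over $\mathbb V$ and over $\mathbb V_+$.

### How the Example Works

The pdf has a heavy center and two light arms. The arms decay roughly as $1/(|x|\log n)$ and have length roughly $n/\log n$.

1. Each arm carries an oscillation at a frequency just inside the band. A sign change within an arm would push part of this oscillation out of the band. Each arm therefore has one dominant sign (Lemma 5).
2. Far out, sampling noise creates a second-order bias, of the kind familiar from parametric likelihood [10]. The biases of the two arms interact through the $1/x$ tail of the sinc kernel. They are tuned so that opposite signs give the higher likelihood (Lemmas 2–4 and 6).
3. A band-limited function that is close to $-g$ on one arm cannot be very close to $g$ at the center. This follows from a harmonic measure estimate.

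## Discussion

### The Cause of the Slow Rate

The estimator with kernel $\sin(2\pi x)/(\pi x)$ has MISE at most $2/n$ on this model. Replacing it by a nearly closest pdf of the form $h^2$, $h\in\mathbb V$, gives an estimator inside the model with MISE at most $9/n$. The slow rate is therefore caused by maximizing the likelihood, and not by the model or by nonnegativity.

### What Remains Open

The theorems concern the exact maximizer. They do not give rates for `BLMLTrivial` or `BLMLQuick`, which fix the signs in advance. The example needs heavy tails, spectrum reaching the assumed cut-off, and extremely large $n$, so it does not conflict with the simulations in [1, 3]. The exact power of $\log\log n$ is not determined. Neither is the worst-case rate when the assumed cut-off strictly exceeds the true one.

# Supporting Information

## Preliminaries and Formulation

Throughout, $n$ is large, $\|\cdot\|$ is the $L^2$ norm, and $C,c$ are positive constants. Let $s(x)=\sin(\pi x)/(\pi x)$, and let $P$ be convolution with $s$. On $L^2$, it is the orthogonal projection onto $PW$. Put

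$$\mu=\sum_i\delta_{x_i},\qquad G=\sqrt n\,g,\qquad F=\sqrt n\,\hat g,\qquad W=|F|-|G|,$$
$$J(\Psi)=\int\log|\Psi|\,d\mu-\tfrac12\|\Psi\|^2 .$$

Let $J_S$ denote the same expression with both integrals restricted to $S$. Optimizing over scalar multiples shows that $F$ maximizes $J$ over all of $PW$. Also,

$$\mathrm{ISE}=n^{-2}\int W^2(|F|+|G|)^2. \tag{SI1}$$

### A Positive Kernel

Fix an even function $\varphi$ with spectrum in $[-1,1]$ such that
$$\int\varphi=1,\qquad |\varphi'|\le\varphi,\qquad \varphi(x)\asymp e^{-\sqrt{|x|}}.$$
To obtain one, take $\psi(x)=\prod_{j\ge1}s(cxj^{-3/2})$ with $c$ small, which is $O(e^{-c'|x|^{2/3}})$, and normalize $\psi^2*e^{-\sqrt{1+|\cdot|}}$.

Convolution with $\frac{\sin20x}{\pi x}\,\varphi(4x)/\varphi(0)$ fixes $PW$. Hence

$$|h|+|h'|\le C\,|h|*e^{-2\sqrt{|\cdot|}}\qquad(h\in PW). \tag{SI2}$$

### Unit Cells

For $Q_k=[k,k+1)$, put $\|h\|_k^2=\int_{Q_k}(h^2+h'^2)$ and $|h|_k=\sup_{Q_k}|h|$. Then $|h|_k\le2\|h\|_k$ and $\|h\tilde h\|_k\le C\|h\|_k\|\tilde h\|_k$. For a measure $\nu$, let $\|\nu\|_k^*$ be the dual norm of its restriction to $Q_k$. Thus $\|\nu\|_k^*\le 2|\nu|(Q_k)$.

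Inequality (SI2), the $L^p$ boundedness of $P$ (M. Riesz) and duality give, for $h\in PW$ and $2\le p<\infty$,

$$\sum_k\|h\|_k^2\le C\|h\|^2,\qquad \sum_k\|P\nu\|_k^p\le C_p\sum_k(\|\nu\|_k^*)^p. \tag{SI3}$$

For a nonnegative sequence $(\alpha_k)\in\ell^2$, define the envelope
$$\Phi[\alpha_k]=\sum_k\alpha_k\varphi(\cdot-k)\big/\min_{[0,1]}\varphi .$$
It belongs to $PW$, is at least $\alpha_k$ on $Q_k$, and satisfies $|\Phi'|\le\Phi$ and $\sum_k\|\Phi\|_k^p\le C_p\sum_k\alpha_k^p$.

### Averages of Logarithms

Let $t$ be uniform on $[-1,1]$. Let $\tau$ be a standard Cauchy variable conditioned on $|\tau|\le T$, where $T\ge1$. For real numbers $y$ and $v\ge|h|$:

- **(P1)** $\mathbb E\log|y+h+tv|\ge\log|y|-C$.
- **(P2)** $\mathbb E\log|y+h+tv|\ge\log|y|+h/y-Cv^2/y^2$ if $y\ne0$.
- **(P3)** $\mathbb E\log|y+\tau v|\ge\frac12\log(y^2+v^2)-CT^{-0.9}$, and $\mathbb E\tau^2\le CT$.

*Proof:* Integrability of the logarithm gives $\mathbb E\log|y+h+tv|\ge\log\max(|y+h|,v)-C$, which implies (P1). Property (P2) follows from Taylor's formula if $v\le|y|/4$, and from (P1) otherwise.

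For an unconditioned Cauchy variable, $\log|y+\tau v|-\log|y+iv|$ has mean zero and is at most $\frac12\log(1+\tau^2)$. Its integral over $|\tau|\le T$ is therefore at least $-C\log(2T)/T$. This gives (P3). ∎

## Proof of Theorem 1

It is first shown that competitors to $F$ need only be approximately band-limited.

**Lemma 1.** *If $\Psi=\Psi_0+e$, where $\Psi_0\in PW$, $\|\Psi_0\|^2\le Cn$ and $\sum_k|e|_k^2\le Cn^{0.95}$, then $J(\Psi)\le J(F)+Cn^{0.99}$.*

*Proof:* Let $T=n^{0.02}$ and $v=\sqrt T\,\Phi[|e|_k]$. Then $\Psi^2\le(1+1/T)(\Psi_0^2+v^2)$. By (P3),
$$J(F)\ge\mathbb E J(\Psi_0+\tau v)\ge\int\log|\Psi|\,d\mu-CnT^{-0.9}-\tfrac12\|\Psi_0\|^2-CT\|v\|^2 .$$
Finally, $T\|v\|^2\le Cn^{0.99}$ and $\|\Psi_0\|^2\le\|\Psi\|^2+Cn^{0.975}$. ∎

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-O(1/n)$,
$$\Big|\mu(I)-\int_IG^2\Big|\le n^{0.51}\quad\text{for all intervals }I. \tag{SI4}$$
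Put $\eta=n/\log n$. It suffices to prove that (SI4) implies $\int_{Q_k}W^2\le C\eta$ for every $k$. Indeed, (SI1) and (SI3) then give $\mathrm{ISE}\le C/\log n$, and $\mathrm{ISE}\le2$ always. By translation, take $k=0$.

### Choosing a Scale

The measure $\Lambda=\mu+\sum_k(|F|_k^2+|G|_k^2)1_{Q_k}dx$ has mass at most $Cn$. Averaging over the powers of two in $[n^{1/8},n^{1/4}]$ gives one of them, $R$, with
$$\int\min(|x|/R,\;R/|x|)^{1/4}\,d\Lambda\le C\eta. \tag{SI5}$$
Let $B=(-R,R)$ and $S_j=\{2^jR\le|x|<2^{j+1}R\}$ for $j\ge0$. Then $\Lambda(S_j)\le C2^{j/4}\eta$.

Let $\chi$ equal $1$ on $[-R/2,R/2]$, vanish off $B$, and be linear in between. Put $V=G-F$ and
$$\Psi_1=F+P(\chi V)=F+\chi V+\delta,\qquad \delta(x)=\int s(x-y)(\chi(y)-\chi(x))V(y)\,dy .$$
The last kernel is at most $C/(R+|y|)$ in modulus for $|x|\le2R$, and at most $C1_B(y)/|x|$ otherwise. Cauchy–Schwarz and (SI5) give
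$$|\delta|\le\delta_j:=C2^{-j}\sqrt{\eta/R}\ \text{ on }S_j,\qquad|\delta|\le\delta_0\ \text{ on }B.$$
Thus $\Psi_1=F+\delta$ off $B$. The function $h=(\Psi_1-G)1_B$ satisfies $\sum_k|h|_k^2\le C\eta$, again by (SI5).

### A Randomized Competitor

Let $v_1=\Phi[|h|_k]$ and $v=v_1+\delta_0$. Let $\tau_j$ be as in (P3), with $T=2^{0.3j}$. Define
$$\Psi=\Psi_1+tv\ \text{ on }B\cup S_0,\qquad \Psi=\Psi_1+2^{0.15j}\delta_j\tau_j\ \text{ on }S_j,\ j\ge1 .$$
For any function $U$, let $\tilde U$ equal $U$ off $B$, and $\pm\sqrt{U^2+n^{0.6}}$ on $B$, with the sign of $U$.

Lemma 1 applies to every realization of $\tilde\Psi$. To see this, write
$$\Psi=\Psi_1+tv_1+\Sigma-tv_11_{|x|\ge2R}.$$
Here $\Sigma$ is a step function with $\|\Sigma\|^2\le C\eta$ and total variation at most $C\sqrt{\eta/R}$. Taking $\Psi_0=\Psi_1+tv_1+\varphi*\Sigma$ gives $\sum_k|\tilde\Psi-\Psi_0|_k^2\le C(\eta/R+Rn^{0.6})\le Cn^{7/8}$. Hence, averaging over $t$ and the $\tau_j$ only,
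$$\mathbb E J(\tilde\Psi)\le J(F)+C\eta. \tag{SI6}$$

On $S_0$, (P1) gives $\mathbb EJ_{S_0}(\Psi)\ge J_{S_0}(F)-C\eta$. On $S_j$ with $j\ge1$,
$$F^2\le(1+2^{-0.3j})(\Psi_1^2+2^{0.3j}\delta_j^2).$$
So (P3) gives $\mathbb E\log|\Psi|\ge\log|F|-C2^{-0.27j}$ there, and
$$\mathbb E\int_{S_j}(\Psi^2-F^2)\le C\eta\,(2^{-3j/8}+2^{-0.4j}).$$
Since $\mu(S_j)\le C2^{j/4}\eta$, these losses are summable, and
$$\mathbb EJ_{B^c}(\Psi)\ge J_{B^c}(F)-C\eta. \tag{SI7}$$

For $U=\Psi$ and $U=F$, the function $\log|\tilde U|$ is $O(\log n)$ on $B$. Its variation on $B$ is at most $C\sqrt{Rn}\,n^{-0.3}\le Cn^{0.325}$. By (SI4), $\mu$ can be replaced by $G^2dx$ in $J_B(\tilde U)$ at a cost $O(n^{0.85})$.

Put $J_0=\int_B(G^2\log|G|-G^2/2)$. Property (P2) with $y=G$, and the inequality $\log y\le y-1$, give respectively
$$\mathbb EJ_B(\tilde\Psi)\ge J_0-C\eta,\qquad J_B(F)\le J_0-\tfrac12\int_B(|\tilde F|-|G|)^2+C\eta .$$
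Combining these with (SI6) and (SI7) yields $\int_BW^2\le C\eta$. ∎

## Construction of the Example

Given $g_*\in\mathbb V_+$ and a small $\varepsilon_0>0$, let $g_0\in\mathbb V_+$ be proportional to
$$\big(g_*((1-\varepsilon_0)x)+\varepsilon_0\big)\,\varphi(\varepsilon_0x).$$
Then $g_0\asymp\varphi(\varepsilon_0\,\cdot)$ and $|g_0'|\le Cg_0$. Moreover, $g_0\to g_*$ as $\varepsilon_0\to0$. By a diagonal argument, it suffices to prove Theorem 2 for $g_0$ with an absolute $K$. Other constants may depend on $g_0$.

The parameters are
$$\gamma=\log\log n,\qquad\gamma_0=10\log\gamma,\qquad r=4\lceil\gamma^8\rceil,\qquad A=\gamma^6,\qquad m=\frac n{\gamma\log n},$$
$$L=\lfloor m/A^2\rfloor,\qquad L_0=\lfloor n/\log^{10}n\rfloor,\qquad L_1=\gamma^{-1/4}L .$$
The gain from reversing a sign will be of order
$$\Delta=L_1^2/m\asymp\gamma^{-1/2}LA^{-2}\asymp m\gamma^{-24.5}.$$
A quantity is called *negligible* if it is $O(m\gamma^{-j})$ for every $j$. Examples are $n/\log^2n$, $me^{-\gamma^{3/4}}$ and $ne^{-c\gamma^{3/2}}$.

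Using principal branches, define
$$a(z)=\sqrt{mL}\,(z+\gamma r+i)^{-1/2+i\gamma}\,(z-r+i)^{i\gamma_0}\,(L-z-i)^{-1/2-i\gamma}.$$
This function lies in the Hardy space $H^2$ of the upper half-plane, so its spectrum lies in $[0,\infty)$. Write $a=\rho e^{i\theta}$ on $\mathbb R$.

From now on $\chi(x)=\chi_0(x/L_1)$, where $\chi_0$ is a fixed nonzero smooth function with values in $[0,1]$ and support in $[1,2]$. Let $I_0=[-r/2,r/2]$, and put

$$
\begin{aligned}
G_+&=4\,\varphi*\rho+\operatorname{Re}\big(e^{-i\pi x}\,\varphi*a\big)+\cos(\tfrac{\pi x}2+\tfrac\pi8)\;\varphi*(\chi\rho),\\
G_-(x)&=G_+(-x),\\
G_0&=\sqrt n\,\big(\kappa_ng_0+(\gamma r)^{-1/2}\varphi*1_{I_0}\big),\\
G&=G_0+G_++G_- .
\end{aligned}
$$

All of these lie in $PW$, and $2\varphi*\rho\le G_+\le6\varphi*\rho$. Since $\|\rho\|^2\le Cm\log n=o(n)$, there is a choice $\kappa_n\to1$ with $\|G\|^2=n$. Then $g_n=G/\sqrt n$ lies in $\mathbb V_+$ and tends to $g_0$.

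Let $d(x)=\min(x,L-x)$. Up to endpoints, the cells are divided into three zones:
$$D=\{L_0\le|x|\le L-L_0\},\qquad Z=\{|x|\ge L+L_0\},\qquad Y=\mathbb R\setminus(D\cup Z).$$
The two halves of $D$ are $D_\pm$, and $|Y|=6L_0$.

### Properties of $G$

- **(P4)** Each $h\in\{G_0,G_\pm,G\}$ satisfies $|h'|\le Ch$ and $h(x+y)\le Ce^{\sqrt{|y|}}h(x)$.
- **(P5)** Where $d\ge5r/4$, one has $cm/(\gamma d)\le\rho^2\le Cm/d$, $|a'|\le C\gamma\rho/d$, and
$$G(\pm x)=\rho(x)\big(\Gamma(x)+O(\gamma^{-6})\big),\qquad\Gamma=4+\cos(\pi x-\theta)+\chi\cos(\tfrac{\pi x}2+\tfrac\pi8).$$
- **(P6)** On $D_+$, one has $\rho^2\asymp m/d\ge A^2$, $|\rho'|\le C\rho/d$, $\theta'\asymp\gamma/d$ and $|\theta''|\le C\gamma/d^2$. Also $\int_DG^2\le C\gamma m$.
- **(P7)** $\int_{x<3r/4}G_+^2\le Cm\gamma^{-30}$. The integral of $G_+^2$ outside $[-L_0/2,\,L+L_0/2]$ is negligible, and so is $\int_{|x|>3r/4}G_0^2$.

*Proof:* (P4) is inherited from $\varphi$. For the rest, with $\operatorname{arccot}$ taking values in $(0,\pi)$,
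$$\rho^2=\frac{mL\,\exp\big(-2\gamma\operatorname{arccot}(x+\gamma r)-2\gamma_0\operatorname{arccot}(x-r)-2\gamma\operatorname{arccot}(L-x)\big)}{|x+\gamma r+i|\,|L-x-i|}. \tag{SI8}$$
The exponential is $1-o(1)$ where $d\ge5r/4$. It is at most $\gamma^{-31}$ for $x\le r$, and at most $\log^{-3}n$ outside $[-\gamma r,L]$. This gives (P7) and the size bounds. The derivative bounds follow by differentiating $\log a$.

Where $d\ge5r/4$, convolution with $\varphi$ changes $a$, $\rho$ and $\chi\rho$ by $O(\gamma\rho/d)$. There (SI8) also gives $G_-\le C\gamma^{-15}\sqrt{\gamma r}\,\rho$, while $G_0(\pm x)\le C\sqrt n\,e^{-c\sqrt d}$. All three errors are $O(\gamma^{-6}\rho)$. ∎

## The Likelihood Favors Opposite Signs

### The Second-Order Bias

The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ [11]. By (P6), $D$ has probability $o(1)$. After a change on an event of probability $o(1)$, the restriction of $\mu$ to $D$ may therefore be taken to be a Poisson process with intensity $G^2$. Define

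$$\xi=1_D\frac{\mu-G^2dx}{G},\qquad u_1=\tfrac12P\xi,\qquad N=1_D\frac{u_1^2\,dx-u_1\xi}{G},\qquad u_2=\tfrac12PN,$$
$$u=u_1+u_2,\qquad\nu^\circ=\xi+N-2u\,dx .$$

By construction, $\int h\,d\nu^\circ=0$ for all $h\in PW$. The covariance of $\xi$ is that of white noise on $D$. Hence $\mathbb EN=b\,dx$, where
$$b(x)=-\frac{1_D(x)}{4G(x)}\Big(1+\int_{D^c}s(x-y)^2dy\Big). \tag{SI9}$$

Let $\zeta=\xi+N-b\,dx$. For a deterministic $\phi$, continuous on $D$, one has $\int\phi\,dN=\iint\mathcal K\,d\xi\,d\xi$ with
$$\mathcal K(x,x')=\tfrac14\int_Ds(x-y)\frac{\phi(y)}{G(y)}s(y-x')\,dy-\frac{\phi(x)}{2G(x)}s(x-x').$$
By the Wiener–Itô isometry [12], its variance is at most $2\iint_{D^2}\mathcal K^2+\int_D\mathcal K(x,x)^2G^{-2}$. Since $P$ is a contraction and $\|s\|=1$, it follows that
$$\mathbb E\Big(\int\phi\,d\zeta\Big)^2\le C\int_D\phi^2. \tag{SI10}$$

Let $b_\pm$ and $\zeta_\pm$ be the restrictions to $D_\pm$. Applying (SI10) to translates of $s$ and $s'$ shows that, with probability tending to one,
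$$\sum_{k:\ \operatorname{dist}(Q_k,D_\pm)\ge L_0/2}\|P\zeta_\pm\|_k^2\le\log^2n. \tag{SI11}$$

**Lemma 2.** *On the cells in $\{x<r\}$, one has $\|Pb_+\|_k\le C/A$ and $\sum\|Pb_+\|_k^2\le C\Delta$. On the cells in $Z$, one has $\sum\|Pb_+\|_k^2=o(\Delta)$. The mirror statements hold for $b_-$. Finally,*
$$\langle b_-,Pb_+\rangle\le-c\Delta .$$

*Proof:* The first bound follows from $\int_{D_+}dy/(y\rho(y))\le C\sqrt{L/m}$.

For the other bounds, divide $D_+$ into intervals on which $\theta$ increases by $2\pi$, leaving one piece of length at most $L_0$ at the left end. Discard this piece and its mirror image, and drop the integral term in (SI9). This changes $b$ by a function of negligible squared norm.

On each interval, $\rho$ and $\theta'$ are constant up to a factor $1+O(1/\gamma)$, and $\chi$ is constant up to $O(1/\gamma)$. Average first over periods of length $4$, and then over $\theta$. By (P5), for every $\phi$ with $|\phi'|\le C|\phi|/d$,
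$$\Big|\int_{D_+}\big(b(\pm y)e^{i\pi y}-\beta(y)\big)\phi(y)\,dy\Big|\le\frac C\gamma\int_{D_+}\frac{|\phi|}\rho, \tag{SI12}$$
where
$$\beta=-\frac{e^{-i\pi/4}}{4\rho}\cdot\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\frac{\cos2\alpha\;d\alpha\,d\alpha'}{4+\cos\alpha'+\chi\cos\alpha}.$$
In the expansion of the double integral in powers of $\chi$, only the even powers $2,4,\dots$ occur, all with positive coefficients. So $\beta=-e^{-i\pi/4}|\beta|$ and $|\beta|\asymp\chi^2/\rho$. In particular, $(\int|\beta|)^2\asymp L_1\Delta$.

For $x\le L_0/2$ or $x\ge L$, apply (SI12) with $\phi(y)=1/(y-x)$. This gives
$$Pb_+(x)=\operatorname{Im}\big(e^{-i\pi x}M(x)\big)+\text{error},\qquad M(x)=\int\frac{\beta(y)\,dy}{\pi(y-x)} .$$
By Hilbert's inequality, the error has $L^2$ norm at most $C\gamma^{-1}L/\sqrt m=C\gamma^{-3/4}\sqrt\Delta$ on this range. Also $|M(x)|\le C\sqrt{L_1\Delta}/(L_1+|x|)$. Since $L_1=o(L)$, these bounds and (SI2) give the two sums.

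Finally, use $\|b\|\le C\gamma^{1/4}\sqrt\Delta$, and apply (SI12) with $\phi(y)=M(-y)$:
$$\langle b_-,Pb_+\rangle=\operatorname{Im}\iint\frac{\beta(x)\beta(y)}{\pi(x+y)}+o(\Delta)=-\iint\frac{|\beta(x)\beta(y)|}{\pi(x+y)}+o(\Delta)\le-c\Delta.\qquad∎$$

### A Positive Approximate Solution of the Likelihood Equations

Put $q_k=\|(\mu-G^2dx)/G\|_k^*$ if $|G|_k\ge1$, and $q_k=\sqrt{\mu(Q_k)}+|G|_k$ otherwise. For $p\ge2$,
$$\mathbb Eq_k^p\le C_p\min(1,|G|_k^2).$$
In the first case, this follows by integrating by parts and applying Rosenthal's inequality to the mass of $[k,x]$. In the second, it is a binomial moment bound. Let
$$T_k=q_k+\|u_1\|_k+A\|N\|_k^*+A\|u_2\|_k .$$
One has $A\|N\|_k^*\le C(\|u_1\|_k^2+q_k^2)$. So (SI3) and (P7) give $\mathbb E\sum_kT_k^p\le C_pL$.

Call a cell *good* if it lies in $D$ and $T_k\le A^{0.1}$, and *bad* otherwise. Define
$$v=\Phi\big[4(q_k+\|u\|_k)1_{k\text{ bad}}\big],\qquad H=G+u+v\in PW,\qquad\nu=\mu/H-H\,dx .$$

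**Lemma 3.** *One has $H\asymp G+v>0$ and*
$$\|H\|_k+\sqrt{\mu(Q_k)}\le C\inf_{Q_k}H. \tag{SI13}$$
*Further, with probability tending to one,*
$$\sum_k\big(\|v\|_k^2+\|\nu-\nu^\circ\|_k^{*2}\big)+\sum_{\rm bad}\big(\|\nu^\circ\|_k^{*2}+\|u\|_k^2\big)=o(\Delta), \tag{SI14}$$
$$\sum_k\big(\|\nu\|_k^{*2}+\|u\|_k^2\big)\le C\gamma L,\qquad\sum_Y\big(\|\nu\|_k^{*2}+\|\nu^\circ\|_k^{*2}\big)\le\frac{Cn}{\log^5n},\qquad\sum_D\|v\|_k^2\le LA^{-9}. \tag{SI15}$$

*Proof:* On good cells $\|u\|_k=o(G)$, and on bad cells $|u|\le v/2$. Also $\mu(Q_k)\le C(|G|_k+q_k)^2$. Together with (P4), these give the first assertions.

On $D$, wherever $G+u>0$, there is the identity
$$\frac\mu{G+u}-(G+u)\,dx-\nu^\circ=-\frac{u_2\,\xi}G+\Big(\frac{u^2}{G+u}-\frac{u_1^2}G\Big)dx+\frac{u^2\,\xi}{G(G+u)} .$$
Hence $\|\nu-\nu^\circ\|_k^*\le C(A^{-1.7}+|v|_k)$ on good cells.

On bad cells $\|\nu\|_k^*\le C|v|_k$. If $|G|_k<1$, this follows from the definition of $q_k$. Otherwise it follows from
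$$\nu=\frac GH\cdot\frac{\mu-G^2dx}G-\frac{(G+H)(u+v)}H\,dx .$$
In addition, $\|\nu^\circ\|_k^*\le CT_k$ on every cell, and $\nu^\circ=-2u\,dx$ off $D$.

By Markov's inequality, with probability tending to one, $\sum T_k^p\le\gamma L$ for $p=2,4,100$, and $\sum_Zq_k^2=o(\Delta)$. The three zones then contribute as follows.

- The bad cells in $D$ have $\sum T_k^2\le\gamma LA^{-9.8}$.
- By Cauchy–Schwarz and the case $p=4$, $\sum_Y(T_k^2+\|v\|_k^2)\le C\sqrt{\gamma LL_0}\le Cn/\log^5n$.
- Since $2u=Pb+P\zeta$, Lemma 2 and (SI11) give $\sum_Z\|u\|_k^2=o(\Delta)$.

The cells in $Z$ contribute negligibly to $v$ on $D$, because they are at distance at least $2L_0$. Since $LA^{-3.4}=o(\Delta)$, both (SI14) and (SI15) follow. ∎

### Reversing One Arm

**Lemma 4.** *With probability tending to one, $J(F)\ge J(H)+c\Delta$.*

*Proof:* Let $\sigma_*$ equal $1$ on $[-3r/4,\infty)$ and $-1$ elsewhere. Put
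$$H_*=G-2G_-+\tfrac12P\big(\sigma_*(\xi+N)\big)\in PW .$$
Then $\sigma_*H_*=H+h_1+h_2$, where
$$h_1=\tfrac12(\sigma_*P\sigma_*-P)b,\qquad h_2=\big[\sigma_*(G-2G_-)-G\big]+\tfrac12(\sigma_*P\sigma_*-P)\zeta-v .$$
The function $h_1$ equals $-Pb_-$ where $\sigma_*=1$, and $-Pb_+$ elsewhere. By Lemma 2,
$$\|h_1\|_k\le C/A,\qquad\sum_k\|h_1\|_k^2\le C\Delta,\qquad\sum_{Y\cup Z}\|h_1\|_k^2=o(\Delta).$$
The bracket in $h_2$ equals $-2G_-$ where $\sigma_*=1$, and $-2(G_0+G_+)$ elsewhere. By (P7), (SI11) and Lemma 3,
$$\sum_k\|h_2\|_k^2=o(\Delta),\qquad\sum_D\|h_2\|_k^2\le CLA^{-9}.$$

Let $v_*=\Phi[|h_2|_k]$. At sample points, (SI13) gives $H\ge c$, so $h_1/H=o(1)$ there. Apply (P2) with $y=H+h_1$, and use (SI13) to sum the error terms:
$$J(F)-J(H)\ge\mathbb E_tJ(H_*+tv_*)-J(H)\ge\int(h_1+h_2)\,d\nu-\tfrac12\int\frac{h_1^2}{H^2}\,d\mu-\tfrac12\|h_1\|^2-o(\Delta).$$

Three estimates remain.

- Off $D$, the integral of $h_1^2H^{-2}d\mu$ is $o(\Delta)$. On $D$, it differs from $\int_Dh_1^2$ by $\int_Dh_1^2H^{-1}d\nu=O(A^{-2}\sqrt{\Delta\gamma L})=o(\Delta)$.
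- On $D$, the integral of $h_2\,d\nu$ is $O(\sqrt\gamma\,LA^{-4.5})=o(\Delta)$. Off $D$, it is $o(\Delta)$ by (SI14).
- By (SI14), $\int h_1d\nu=\langle h_1,b-Pb\rangle+\int(h_1-Ph_1)\,d\zeta+o(\Delta)$. The middle term is $O_p(\sqrt\Delta)$ by (SI10).

Both $P$ and $\sigma_*P\sigma_*$ are orthogonal projections. Therefore, up to $o(\Delta)$, the difference $J(F)-J(H)$ is at least
$$\langle h_1,b-Pb\rangle-\|h_1\|^2=\tfrac14\big(\|P\sigma_*b\|^2-\|Pb\|^2\big)=-\langle b_-,Pb_+\rangle\ge c\Delta.\qquad∎$$

### Each Arm Has One Sign

Let $I=[3r/2,\,L-3r/2]$. For $x_0\in I$, put
$$\ell=d(x_0)/\gamma^3,\qquad B(x_0)=[x_0-\ell,\,x_0+\ell],\qquad\omega(x)=\varphi\big((x-x_0)/\ell\big).$$

**Lemma 5.** *Let $V\in PW$ with $\|V\|^2\le Cn$, and let $X:\mathbb R\to\{-2,\dots,2\}$ be measurable. For every $\varepsilon>0$ and all large $n$, uniformly in $x_0$, $V$ and $X$,*
$$\min_{j\in\mathbb Z}\int_{B(x_0)}(X-j)^2G^2\le\varepsilon\|\omega XG\|^2+C_\varepsilon\|\omega(V-XG)\|^2+\text{negligible}. \tag{SI16}$$
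*The mirror statement holds on $-I$.*

*Proof:* Let $\Gamma_0$ be $\Gamma$ with $\theta$ and $\chi$ frozen at $x_0$. By (P5), $G=\rho(x_0)(\Gamma_0+o(1))$ for $|x-x_0|\le\gamma^{3/2}\ell$.

Outside this range, $\omega G$ and $\rho(x_0)\omega$ have negligible squared norms. Indeed, within distance $d(x_0)/10$ of $x_0$, one has $\omega\le Ce^{-\gamma^{3/4}}$ and $\int G^2\le Cm$. Beyond that distance, $\omega\le Ce^{-c\gamma^{3/2}}$.

Put
$$U=\omega V/\rho(x_0),\qquad\mathcal N=\|\omega X\|,\qquad e=\|U-\omega X\Gamma_0\| .$$
It is therefore enough to bound $\min_j\int_{B(x_0)}(X-j)^2$ by $\varepsilon\mathcal N^2+C_\varepsilon e^2$. This minimum is at most $C\sup_{0\le y\le2\ell}\Omega(y)$, where
$$\Omega(y)=\int\omega(x)^2\,|X(x+y)-X(x)|\,dx .$$
Since $X$ is bounded and integer-valued, $\Omega(y)\asymp\|\omega\,(X(\cdot+y)-X)\|^2$. Since $|\omega'|\le\omega/\ell$, the triangle inequality gives
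$$\Omega(y)\le Cj\,\Omega(y/j)\qquad(0\le y\le2\ell,\ j\in\mathbb N). \tag{SI17}$$
Fix a large integer $j$.

*Short shifts.* The spectrum of $U$ lies in $[-4,4]$, so $\|U(\cdot+y)-U\|\le4y\|U\|$. Also $\Gamma_0\ge2$ and $|(\omega\Gamma_0)'|\le C\omega$. Hence $\Omega(y)\le C(y^2\mathcal N^2+e^2)$ for $y\le4$. Applying (SI17) with $j^2$ gives
$$\Omega(y)\le Ce_1^2\quad(y\le4),\qquad e_1^2:=\mathcal N^2/j^2+j^2e^2 .$$

*Long shifts.* Let $U_1(x)=\frac14\int_x^{x+4}e^{i\pi y}U(y)\,dy$. The mean of $e^{i\pi y}\Gamma_0(y)$ over a period is $e^{i\theta(x_0)}/2$. So, once $\ell\ge j$, the short-shift bound gives
$$\|2e^{-i\theta(x_0)}U_1-\omega X\|\le Ce_1 .$$
The spectrum of $U_1$ lies in $[-1/\ell,\infty)$, and $\omega X$ is real. Thus the part of $\omega X$ with frequencies outside $[-1/\ell,1/\ell]$ has norm at most $Ce_1$.

Consequently, $\Omega(y)\le C((y/\ell)^2\mathcal N^2+e_1^2)$ for $y\le2\ell$. A second use of (SI17) gives $\Omega(y)\le C(\mathcal N^2/j+j^3e^2)$, as required. ∎

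The rest of the argument is deterministic, on the event where Lemmas 3 and 4 hold. Let $\sigma=\operatorname{sign}F$.

**Lemma 6.** *One has $\|W\|^2\le Cm\gamma^{-5}$. There are signs $\sigma_\pm$ such that, uniformly in $x_0\in I$, $\sigma=\sigma_\pm$ on all but a fraction $o(1)$ of $\pm B(x_0)$. Moreover, $\sigma_+\ne\sigma_-$.*

*Proof:* Let $w=|F|-H$. The inequality $\log y\le y-1$ gives
$$0\le J(F)-J(H)\le\int w\,d\nu-\tfrac12\|w\|^2. \tag{SI18}$$
Since $\sum\|w\|_k^2\le Cn$, (SI15) shows that $Y$ contributes negligibly to the integral. By (SI2), (P4), (P6) and (P7),
$$\sum_{D\cup Z}\|w\|_k^2\le C(\gamma m+\|w\|^2).$$
Hence $\|w\|^2\le C\sqrt{\gamma L}\,(\sqrt{\gamma m}+\|w\|)$, and so $\|w\|^2\le Cm\gamma^{-5}$. The same bound follows for $W=w+u+v$.

Apply Lemma 5 with $V=F$ and $X=\sigma$. Here $V-XG=\sigma W$, and $\rho(x_0)^2\ell\ge cm\gamma^{-4}\gg\|W\|^2$. So $\sigma$ is constant on all but a fraction $o(1)$ of each block. This constant is locally constant in $x_0$, which gives $\sigma_\pm$.

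Suppose now that $\sigma_+=\sigma_-$. Replacing $F$ by $-F$ if necessary, both equal $1$. Put $V=F-H$ and $X=\sigma-1$, so that
$$V-XG=\sigma w+X(u+v).$$
The minimum in (SI16) is now attained at $j=0$.

Let $\lambda=\min(1,d/L_0)$ on $[0,L]$, and $\lambda=0$ elsewhere. Integrate (SI16) over $x_0\in I$ against $\lambda(x_0)\,dx_0/\ell$, a measure of mass $O(\gamma^4)$. The integral of $\omega(x)^2$ against this measure is at most $C\lambda(x)+Ce^{-c\gamma^{3/2}}$, and $\lambda\le Cr/L_0$ off $I$. Therefore
$$\int_I\lambda X^2G^2\le C\varepsilon\int_I\lambda X^2G^2+C_\varepsilon\int_I\lambda\big(w^2+X^2u^2+v^2\big)+\text{negligible}.$$
On good cells $u=o(G)$. On bad cells (SI14) applies. Choosing $\varepsilon$ small and absorbing terms gives $\int_I\lambda V^2\le C\|w\|^2+o(\Delta)$, and likewise on $-I$.

On $\{|x|\ge L+L_0/2\}$, one has $|V|\le|w|+2H$ and $\int H^2=o(\Delta)$. By (SI2),
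$$\sum_{D\cup Z}\|V\|_k^2\le C\|w\|^2+o(\Delta). \tag{SI19}$$

Write $w=V+2F^-$, where $F^-=\max(-F,0)$. Since $\nu^\circ$ annihilates $PW$,
$$\int w\,d\nu=\int w\,d(\nu-\nu^\circ)+2\int F^-\,d\nu^\circ .$$
The zone $Y$ again contributes negligibly. If $F$ is negative somewhere in $Q_k$, then $\|V\|_k\ge c\inf_{Q_k}H$. By (SI13), it follows that $\|F^-\|_k+\|w\|_k\le C\|V\|_k$ on every cell.

On a good cell where $F$ takes a negative value, $\|\nu^\circ\|_k^*\le CA^{0.1}=o(\|V\|_k)$. All other terms are controlled by (SI14) and Cauchy–Schwarz. With (SI19), this gives $\int w\,d\nu\le o(\|w\|^2+\Delta)$.

By (SI18), $J(F)\le J(H)+o(\Delta)$. This contradicts Lemma 4. ∎

## Proof of Theorem 2

By (SI2) and (P4), $|F'|\le C(G+\|W\|)$. Suppose that $F(x_0)=0$ and $G(x_0)\ge\|W\|$. Then $|F|\le G/2$ on an interval of length $c$ around $x_0$. Hence every zero of $F$ satisfies
$$G(x_0)\le C\|W\|\le\sqrt m .$$

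On $I_0$, one has $G^2\ge cn/(\gamma r)>m$, so $F$ has one sign there. Take it to be positive. By Lemma 6, one arm is negative. The two cases are mirror images, so assume $\sigma_+=-1$.

Put $V=F-G$. Then $V=W$ on $I_0$, and $|V|\le|W|+2G1_{F<0}$ everywhere.

Let $z_0=2r+ir/\gamma_0$, and let $\Pi$ be the harmonic measure of the upper half-plane at $z_0$. Its density is at most $\gamma_0/r$. Put $I_1=[3r/2,\,5r/2]$ and $\rho_0=\rho(2r)\asymp\sqrt{m/(\gamma r)}$. The following four estimates hold.

- $\int|W|\,d\Pi\le\|W\|\sqrt{\gamma_0/r}=o(\rho_0)$.
- If $F(x)<0$, then a zero of $F$ lies between $x$ and $I_0$. On each side of $I_0$, the function $G_0$ is comparable to a monotone one, so $G_0(x)\le C\sqrt m$. Also $\int_{|x|>r/2+\gamma^3}G_0\le\sqrt m$. Hence $\int G_01_{F<0}\,d\Pi\le C\gamma^3\gamma_0\sqrt m/r=o(\rho_0)$.
- By (SI8), $\rho$ and $G_\pm$ are at most $C\rho_0$ on $[-L/2,L/2]$. Also $\Pi(I_1^c)=O(1/\gamma_0)$. Using Cauchy–Schwarz beyond $L/2$, this gives $\int_{I_1^c}(\rho+G_++G_-)\,d\Pi=o(\rho_0)$.
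- The density of $\Pi$ is nearly constant on each block $B(x_0)$, $x_0\in I_1$. So Lemma 6 gives $\Pi(I_1\cap\{F>0\})=o(1)$.

Together with (P5), these estimates give
$$\int\big|V+2\rho\Gamma1_{I_1}\big|\,d\Pi=o(\rho_0).$$
In particular, $\int|V|\,d\Pi\le C_1\rho_0$ for an absolute constant $C_1\ge1$.

On $I_1$ one has $\chi=0$, and so $2e^{i\pi x}\rho\Gamma=a+8\rho e^{i\pi x}+\bar ae^{2\pi ix}$. The last two terms integrate to $o(\rho_0)$ against $\Pi$, by parts. Both $a(z)$ and $e^{i\pi z}V(z)$ lie in $H^2$, so each is the Poisson integral of its boundary values. Therefore
$$e^{i\pi z_0}V(z_0)=-a(z_0)+o(\rho_0).$$
The definition of $a$ gives $|a(z_0)|=(e^{-1}+o(1))\rho_0$.

Every $h\in H^2$ satisfies $\log|h(z_0)|\le\int\log|h|\,d\Pi$ [13]. Let $\vartheta=\Pi(I_0)$. Then $\vartheta\asymp1/\gamma_0$, and the density of $\Pi$ on $I_0$ is comparable to $\vartheta/r$. Jensen's inequality on $I_0$ and on its complement yields
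$$\log\tfrac14\le\int\log\frac{|V|}{\rho_0}\,d\Pi\le\vartheta\log\Big(\frac C{r\rho_0}\int_{I_0}|W|\Big)+\log(2C_1).$$
All constants in this display are absolute. Since $\gamma_0=10\log\gamma$, it follows that $\int_{I_0}W^2\ge m\gamma^{-K'}$ for an absolute $K'$. By (SI1),
$$\mathrm{ISE}\ge n^{-2}\int_{I_0}G^2W^2\ge\frac{c\,m\gamma^{-K'}}{n\gamma r}>\frac1{\gamma^{K'+11}\log n}.\qquad∎$$

## Proof of Theorem 3

Convergence in $PW$ implies uniform convergence. So $\mathbb V_+$ is a $G_\delta$ subset of the complete space $\mathbb V$, and is a Baire space.

Let $\mathcal U_j$ be the set of $g\in\mathbb V_+$ for which the probability in (1), with samples from $g^2$, exceeds $1-1/j$ for some $n\ge j$. Here the ISE is the smallest one among the maximizers.

For fixed $n$, the law of the sample is continuous in $g$ in total variation. The map $g\mapsto g^2$ is continuous into $L^2$. Hence this probability is lower semicontinuous in $g$, and $\mathcal U_j$ is open. It is dense by Theorem 2. The intersection $\bigcap_j\mathcal U_j$ is the required set. ∎
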